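\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\dt}{\Delta t}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rmix}{\rho_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Yau--Yau Algorithm with Quasi-Monte Carlo Error\\ Independent of the Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

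\begin{document}
\maketitle

\begin{abstract}
The quasi-Monte Carlo Yau--Yau filter of Yau and Niu carries weights on $n$ fixed nodes. Its stated global error, under a stability assumption, is $O(\dt+D^*(n)/\dt)$, where $\dt$ is the time step and $D^*(n)$ the star discrepancy. We keep the nodes and the online update, replace the offline matrix by a signed one, and remove both the factor $1/\dt$ and the stability assumption. On a periodic box and a finite time interval, for data and test functions of mixed Sobolev smoothness one, conditional expectations have mean error $O(\dt+D^*(n))$ on every point set. For data of mixed smoothness $p\ge1$, the unnormalized density has root-mean-square error $O(\dt+D^*(n)^{(p+1)/2})$ in a weak norm and, if $p\ge3$, $O(\dt+D^*(n)^{(p-1)/2})$ in the supremum norm. In dimension at least two, no method that sees the sensor only at the nodes improves the exponent $(p+1)/2$. Moreover, on every node set, the minimax error for unnormalized expectations in these classes is comparable to $\dt$ plus the error of the best quadrature rule on those nodes. Under summability conditions on the Fourier coefficients of the data, we obtain upper bounds with constants independent of the dimension. We also treat the whole space, with a truncation term and constants depending on the box.
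\end{abstract}

\section{Introduction}

Nonlinear filtering asks for the conditional law of a hidden diffusion $X_t\in\R^r$ given noisy observations, a task common to navigation, tracking and data assimilation. For linear Gaussian models the answer is the Kalman--Bucy filter \cite{KB}. In general one must solve the Duncan--Mortensen--Zakai (DMZ) equation, a linear stochastic partial differential equation for the unnormalized conditional density \cite{Za,Pa,BC}.

Time discretization of this equation with error $O(\dt)$ is classical when the noises are independent \cite{Pi,GPPP}. In space, extrapolated finite differences reach any order in the mesh width \cite{GK}, but they use full grids, so for fixed smoothness their rate in the number of nodes deteriorates with $r$. Other approaches use chaos expansions \cite{LMR}, hyperbolic-cross bases \cite{LY}, tensor trains \cite{MWYZ} or mean-field structure \cite{ZSCY}. Quasi-Monte Carlo (QMC) points can drive moving particles in discrete time \cite{GC}. For expectations of diffusions without observations, QMC on path space has recently been given error bounds that are uniform in the time step \cite{ODY}.

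The Yau--Yau method \cite{YY1,YY2} solves a Kolmogorov equation offline and treats each observation by a multiplication online; see \cite{SCY} for its convergence in expectation. Yau and Niu \cite{YN} run it on $n$ fixed low-discrepancy nodes, with an offline matrix obtained by sampling a Gaussian kernel. Their main estimate \cite[Section 5]{YN} is
\begin{equation}\label{eq:YN}
\text{global error}\ \le\ C\Bigl(\dt+\frac{D^*(n)}{\dt}\Bigr).
\end{equation}
The second term arises because one quadrature error is paid at each step. The estimate assumes that the discrete scheme is stable, and its constant contains the variation of the Gaussian kernel, which is at least of order $\dt^{-r/2}$.

In this work we show that \textbf{the quadrature error need only be paid once}. With the same nodes, the same online update and a different offline matrix, we prove the following on a periodic box and a finite time interval.
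(i) \textbf{No factor $1/\dt$.} Conditional expectations have mean error $O(\dt+D^*(n))$ for data and test functions of mixed smoothness one, with no stability assumption and no relation between $n$ and $\dt$.
(ii) \textbf{Higher powers of the discrepancy.} For mixed smoothness $p$, the same matrix gives the density with error $O(\dt+D^*(n)^{(p+1)/2})$ in a weak norm and, if $p\ge3$, $O(\dt+D^*(n)^{(p-1)/2})$ in the supremum norm (Theorem~\ref{thm:disc}).
(iii) \textbf{Optimality on every node set.} In these classes, computing unnormalized expectations from nodal values is as hard as integration on the same nodes, up to constants and the term $\dt$. The exponent $(p+1)/2$ is sharp for $r\ge2$ (Section~\ref{sec:opt}).
(iv) \textbf{Constants free of the dimension} are available under summability conditions on the Fourier coefficients of the data (Section~\ref{sec:dim}).
Section~\ref{sec:whole} treats $\R^r$ by truncation to a box.

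The mechanism is as follows. The offline matrix contains a projection that is exact on the space where the predicted density lives. Quadrature errors therefore affect only the change of the density over one step. The errors due to the observation are centered and of size $\sqrt{\dt}\,D^*(n)$, and those due to the drift are absorbed by the diffusion. Both add up in mean square.

Several ingredients are known. The projection is discrete least squares, a relative of Sloan's hyperinterpolation \cite{Sl}. Migliorati and Nobile \cite{MN} controlled its Gram matrix by the Koksma--Hlawka inequality, and Fourier collocation on lattices was analyzed for the Schr\"odinger equation in \cite{SSN}. The gain of order in negative norms is the Aubin--Nitsche idea, and summing centered local errors in mean square is Milstein's argument \cite{Mi}. For Feynman--Kac integrals, \cite{PWW} bounds the complexity from below by integration and from above by function approximation. Our contribution is a filter that attains the integration error itself, on arbitrary nodes and uniformly in $\dt$. We are not aware of an earlier result of this kind.

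\section{Modified Yau--Yau Algorithm}

\subsection{Continuous-Time Nonlinear Filtering Problem}

The signal and the observation satisfy
\begin{equation}\label{eq:model}
\begin{cases}
\mathrm dX_t=f(X_t)\dd t+\mathrm dV_t, & X_0\text{ has density }\sigma_0,\\
\mathrm dY_t=h(X_t)\dd t+\mathrm dW_t, & Y_0=0,\quad t\in[0,T].
\end{cases}
\end{equation}
Here $V,W$ are standard Brownian motions of dimensions $r,m$, and $X_0,V,W$ are independent. Until Section~\ref{sec:whole} the state space is $\Omega=[-R,R)^r$ with periodic boundary conditions. Densities refer to normalized Lebesgue measure, and $\ip uv=|\Omega|^{-1}\int_\Omega uv\dd x$.

We write $\E$ for the physical expectation and $\tE$ for expectation under the reference measure, under which $Y$ is a Brownian motion independent of $X$. The DMZ equation is
\begin{equation}\label{eq:DMZ}
\mathrm d\sigma=\mathcal L^*\sigma\dd t+\sigma h^\top\mathrm dY_t,\qquad
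\mathcal L^*\sigma=\tfrac12\Delta\sigma-\nabla\cdot(f\sigma),\qquad\sigma(0)=\sigma_0 .
\end{equation}
Let $\mathcal Y_T$ be the $\sigma$-field of the observations. By the Kallianpur--Striebel formula \cite{Pa,BC},
\begin{equation}\label{eq:KS}
\pi_T(\phi):=\E[\phi(X_T)\mid\mathcal Y_T]=\frac{\ip{\sigma(T)}\phi}{\ip{\sigma(T)}1},
\qquad \E Z=\tE\bigl[\ip{\sigma(T)}1\,Z\bigr]
\end{equation}
for bounded $\phi$ and $\mathcal Y_T$-measurable $Z\ge0$. Since \eqref{eq:DMZ} is linear, our upper bounds for unnormalized quantities do not require $\sigma_0$ to have mass one.

\subsection{Function Spaces and Sampling}

Let $\hat u(\xi)$, $\xi\in\Z^r$, be the coefficient of $e_\xi(x)=e^{\mathrm i\pi\xi\cdot x/R}$ in the Fourier series of $u$.

\begin{definition}[Smoothness scale]
A Fourier weight is an even function $\rho:\Z^r\to[1,\infty)$ with $\rho(0)=1$ and $\kappa^2:=\sum_\xi\rho(\xi)^{-2}<\infty$. For $\theta\in\R$, let $H_\theta$ be the Hilbert space of real formal Fourier series with
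\[
\|u\|_\theta^2=\sum_\xi\rho(\xi)^{2\theta}|\hat u(\xi)|^2<\infty .
\]
For $p\ge1$, let $[g]_p$ be the operator norm of $u\mapsto gu$ on $H_p$.
\end{definition}

The space $H_{-\theta}$ is dual to $H_\theta$. Elements of $H_1$ are continuous, with $\|u\|_{L^\infty}\le\kappa\|u\|_1$. The principal example is
\[
\rmix(\xi)=\prod_{j=1}^r\bigl(1+\pi^2\xi_j^2/R^2\bigr)^{1/2}.
\]
Then $H_p$ is the Sobolev space of \emph{mixed smoothness} $p$. For integer $p$ it consists of the functions with $\partial^\alpha u\in L^2$ whenever $\max_j\alpha_j\le p$. For $p=1$ these are the derivatives that occur in the Hardy--Krause variation.

Fix nodes $\cX=\{x_1,\dots,x_n\}\subset\Omega$ and a quadrature rule $Q(u)=\sum_i\omega_iu(x_i)$ with real $\omega_i$. The QMC case is $\omega_i=1/n$. Let $\varepsilon>0$ be any number such that
\begin{equation}\label{eq:eps}
|Q(uv)-\ip uv|\le\varepsilon\,\|u\|_1\|v\|_1\qquad(u,v\in H_1).
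\end{equation}
Lemma~\ref{lem:KH} below shows that for QMC and $\rho=\rmix$ we may take a multiple of $D^*(n)$. We assume $\varepsilon\le1/2$. Otherwise we define all outputs to be zero, and the global bounds below are trivial. Set
\[
N=(2\varepsilon)^{-1/2},\qquad
\cV=\{u\in H_0:\ \hat u(\xi)=0\text{ whenever }\rho(\xi)>N\},
\]
and let $\Pi$ be Fourier truncation onto the finite-dimensional space $\cV$. For a function or a vector of nodal values $w$, define $\cI w\in\cV$ by
\begin{equation}\label{eq:I}
Q\bigl((w-\cI w)\,v\bigr)=0\qquad\text{for all }v\in\cV .
\end{equation}
By Lemma~\ref{lem:proj}, this linear system has a unique solution.

\subsection{Offline-Online Scheme}

Let $\dt=T/K$, $\tau_k=k\dt$ and $\Delta y_k=Y_{\tau_k}-Y_{\tau_{k-1}}$.

\paragraph{Offline stage (Prediction)}
Define an operator on $\cV$ by
\[
A_nv=\tfrac12\Delta v-\sum_{j=1}^r\partial_j\,\cI(f_jv).
\]
Let $\Phi$ be the matrix of nodal values of an $L^2$-orthonormal basis of $\cV$, and put $\mathsf W=\operatorname{diag}(\omega_i)$. With $A_n$ written in this basis, the offline matrix is
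\begin{equation}\label{eq:F}
\boxed{F_{\dt}=\Phi\,e^{\dt A_n}\,(\Phi^\top\mathsf W\Phi)^{-1}\Phi^\top\mathsf W .}
\end{equation}
It maps $w$ to the nodal values of $e^{\dt A_n}\cI w$. Once $\rho$ is fixed, it uses $f$ only at the nodes and does not involve $h$.

\paragraph{Online stage (Correction)}
As in \cite{YN}, start from $w^{(0)}_i=\sigma_0(x_i)$ and iterate
\begin{equation}\label{eq:online}
w^{(k)}_i=M_k(x_i)\,\bigl(F_{\dt}w^{(k-1)}\bigr)_i,\qquad
M_k=\exp\bigl\{h^\top\Delta y_k-\tfrac12|h|^2\dt\bigr\}.
\end{equation}

\paragraph{Estimation}
The density estimate is $u_k=\cI w^{(k)}$. Expectations can also be read directly from the weights:
\[
\hat\sigma_k(\phi)=\sum_{i=1}^n\omega_iw^{(k)}_i\phi(x_i),\qquad
\hat\pi_k(\phi)=\frac{\hat\sigma_k(\phi)}{\hat\sigma_k(1)} .
\]
We use $\hat\pi_k(\phi)$ for $|\phi|\le1$, clip it to $[-1,1]$, and set it to zero if the denominator vanishes.

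\section{Convergence Analysis}

\begin{assumption}[Regularity conditions]\label{as:reg}
For some $p\ge1$ and $B<\infty$, we have $\sigma_0\in H_p$,
\[
\sum_{j=1}^r[f_j]_p^2+\sum_{l=1}^m[h_l]_p^2\le B^2,
\qquad\text{and}\qquad \frac{\pi|\xi|}R\le B\rho(\xi)\quad(\xi\in\Z^r).
\]
\end{assumption}

This assumption is in force up to Theorem~\ref{thm:global}, and up to there \emph{$C$ depends only on $B$ and $T$}. Let $P_t=e^{t\mathcal L^*}$. Let $\mathcal Tu$ be the solution of \eqref{eq:DMZ} at time $\dt$ with initial value $u$. One step of the scheme, without and with sampling, is
\[
\mathcal Su=M_1P_{\dt}u,\qquad \mathcal S^nv=\cI\bigl(M_1e^{\dt A_n}v\bigr).
\]

\begin{theorem}[Local truncation error]\label{thm:trunc}
We have $\sup_{t\le T}\tE\|\sigma(t)\|_p^2\le C\|\sigma_0\|_p^2$. If $-1\le\theta\le p-2$ and $u\in H_p$, then
\[
\tE(\mathcal Tu-\mathcal Su)=0,\qquad
\tE\|\mathcal Tu-\mathcal Su\|_\theta^2\le C\dt^3\|u\|_p^2 .
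\]
\end{theorem}

See Appendix~\ref{app:trunc} for the proof. The local order is $3/2$, whereas \cite{YN} obtains order $2$ by treating $\dot Y$ as bounded. We work with Brownian observations and measure errors in the mean. Since the local errors are centered, the global order is still one.

\section{Error Analysis under Low-Discrepancy Sampling}

For $-1\le\theta\le p$, write
\[
\eta=N^{\theta-p}=(2\varepsilon)^{(p-\theta)/2}.
\]
The next lemma supplies both stability and consistency. It holds down to $\theta=-1$, although point values are meaningless in $H_{-1}$.

\begin{lemma}[Sampled products]\label{lem:proj}
Equation \eqref{eq:I} defines a linear projection onto $\cV$. For $-1\le\theta\le p$, $u\in H_p$ and $v\in\cV$,
\begin{align}
\|\cI u-\Pi u\|_\theta&\le\eta\|u\|_p,\label{eq:alias}\\
\|\cI(gv)-\Pi(gu)\|_\theta&\le2[g]_p\bigl(\|v-\Pi u\|_\theta+\eta\|u\|_p\bigr).\label{eq:prod}
\end{align}
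\end{lemma}

The proof is in Appendix~\ref{app:proj}.

\subsection{Offline and Online QMC Errors}

\begin{theorem}[Offline QMC error]\label{thm:off}
For $-1\le\theta\le p$, $u\in H_p$ and $v\in\cV$,
\[
\|e^{\dt A_n}v-\Pi P_{\dt}u\|_\theta^2\le(1+C\dt)\|v-\Pi u\|_\theta^2+C\dt\,\eta^2\|u\|_p^2 .
\]
\end{theorem}

\begin{theorem}[Online QMC error]\label{thm:on}
For $-1\le\theta\le p$, $u\in H_p$ and $v\in\cV$, we have $\cI(M_1v)-\Pi(M_1u)=v-\Pi u+\zeta$, where
\[
\tE\zeta=0,\qquad
\tE\|\zeta\|_\theta^2\le C\dt\bigl(\|v-\Pi u\|_\theta^2+\eta^2\|u\|_p^2\bigr).
\]
\end{theorem}

Both are proved in Appendix~\ref{app:offon}. With $u=0$ they give mean-square stability for every $\dt$:
\begin{equation}\label{eq:stab}
\tE\|\mathcal S^nv\|_\theta^2\le(1+C\dt)\|v\|_\theta^2 .
\end{equation}

\subsection{Local and Global Error Estimates}

\begin{theorem}[Local error estimate]\label{thm:local}
For $-1\le\theta\le p-2$, $u\in H_p$ and $v\in\cV$,
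\[
\tE\|\mathcal S^nv-\Pi\mathcal Tu\|_\theta^2
\le(1+C\dt)\|v-\Pi u\|_\theta^2+C\dt\,(\dt^2+\eta^2)\|u\|_p^2 .
\]
\end{theorem}

\begin{theorem}[Global error estimate]\label{thm:global}
Suppose that Assumption~\ref{as:reg} and \eqref{eq:eps} hold. There is a constant $C$, depending only on $B$ and $T$, such that for every $\dt=T/K$ and $-1\le\theta\le p-2$,
\begin{equation}\label{eq:global}
\boxed{\max_{0\le k\le K}\bigl(\tE\|u_k-\sigma(\tau_k)\|_\theta^2\bigr)^{1/2}
\le C\|\sigma_0\|_p\Bigl(\dt+(2\varepsilon)^{(p-\theta)/2}\Bigr).}
\end{equation}
Moreover, for $\phi\in H_1$,
\begin{equation}\label{eq:plain}
\bigl(\tE|\hat\sigma_K(\phi)-\ip{\sigma(T)}\phi|^2\bigr)^{1/2}\le C\|\sigma_0\|_1\|\phi\|_1(\dt+\varepsilon).
\end{equation}
If also $|\phi|\le1$ and $\sigma_0$ is a probability density, then
\begin{equation}\label{eq:normalized}
\E|\hat\pi_K(\phi)-\pi_T(\phi)|\le C\|\sigma_0\|_1(1+\|\phi\|_1)(\dt+\varepsilon).
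\end{equation}
\end{theorem}

The proofs are in Appendix~\ref{app:global}.

\subsection{Bounds in Terms of the Star Discrepancy}

Let $D^*(n)$ be the star discrepancy of the nodes after rescaling $\Omega$ to $[0,1)^r$.

\begin{lemma}[Mixed Sobolev spaces]\label{lem:KH}
Let $\rho=\rmix$. For $p\ge1$ there is $A=A(r,R,p)$ such that $\|uv\|_p\le A\|u\|_p\|v\|_p$. If $\omega_i=1/n$, then \eqref{eq:eps} holds with
\begin{equation}\label{eq:epsD}
\varepsilon=(1+32R^2)^{r/2}D^*(n).
\end{equation}
\end{lemma}

\begin{theorem}[Global QMC error]\label{thm:disc}
Let $\sigma_0$ and all components of $f,h$ have mixed smoothness $p\ge1$ on the periodic box. On an arbitrary point set, run the algorithm with $\rho=\rmix$, $\omega_i=1/n$ and \eqref{eq:epsD}. Then
\begin{align*}
\E|\hat\pi_K(\phi)-\pi_T(\phi)|&\le C(1+\|\phi\|_1)\bigl(\dt+D^*(n)\bigr)&&\text{if }|\phi|\le1,\\
\bigl(\tE\|u_K-\sigma(T)\|_{-1}^2\bigr)^{1/2}&\le C\bigl(\dt+D^*(n)^{(p+1)/2}\bigr),\\
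\bigl(\tE\|u_K-\sigma(T)\|_{L^2}^2\bigr)^{1/2}&\le C\bigl(\dt+D^*(n)^{p/2}\bigr)&&\text{if }p\ge2,\\
\bigl(\tE\|u_K-\sigma(T)\|_{L^\infty}^2\bigr)^{1/2}&\le C\bigl(\dt+D^*(n)^{(p-1)/2}\bigr)&&\text{if }p\ge3 .
\end{align*}
Here $C$ depends on $r,m,R,p,T$ and the $H_p$ norms of the data, but not on $\dt$ or the nodes. The algorithm does not depend on $p$.
\end{theorem}

See Appendix~\ref{app:disc} for the proofs. Any upper bound for $D^*(n)$ may replace it in both the algorithm and the estimates.

For Halton or Sobol points, $D^*(n)=O((\log n)^r/n)$. Up to logarithms, \eqref{eq:YN} then asks for $n\approx\dt^{-2}$ nodes to keep first-order accuracy. The weak-norm bound above asks for $n\approx\dt^{-2/(p+1)}$. Each step is also cheaper. Since $D^*(n)\ge1/(2n)$, the hyperbolic cross defining $\cV$ has $O(\sqrt n(\log n)^{r-1})$ elements. Applying \eqref{eq:F} in factored form therefore costs $O(n^{3/2}(\log n)^{r-1})$ operations instead of $O(n^2)$.

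\begin{remark}[Necessity of changing the matrix]
Take $f=h=0$ and distinct interior nodes. With quadrature weights $|\Omega|/n$, the first-order Gaussian matrix of \cite{YN} is nonnegative and has diagonal entries $|\Omega|(2\pi\dt)^{-r/2}/n$. If these exceed $2$, the total weight at least doubles at each step. Thus stability of that matrix requires $n\gtrsim\dt^{-r/2}$. Normalizing the weights does not give a bound uniform in $\dt$ either. For fixed nodes the off-diagonal entries are exponentially small in $1/\dt$, so the normalized weights stop moving as $\dt\to0$.
\end{remark}

\section{Optimality of the Error Bounds}\label{sec:opt}

In this section $m=1$, norms refer to $\rmix$, and constants depend only on $r,R,p,T$. The error of the best quadrature rule on $\cX$ is
\[
e_p(\cX)=\min_{\omega\in\R^n}\ \sup_{\|u\|_p\le1}\Bigl|\sum_i\omega_iu(x_i)-\ip u1\Bigr| .
\]
A \emph{nodal method} $\mathcal A$ is any Borel function of $Y_{\tau_1},\dots,Y_{\tau_K}$ and of the values of $f,h,\sigma_0,\phi$ on $\cX$. It need not be linear or recursive. Define
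\[
\mathcal E_p(\cX,\dt)=\inf_{\mathcal A}\ \sup\ \bigl(\tE|\mathcal A-\ip{\sigma(T)}\phi|^2\bigr)^{1/2}.
\]
The supremum is over all $f_j,h,\sigma_0,\phi$ of $H_p$ norm at most $2$, with $\sigma_0$ a probability density.

\begin{theorem}[Filtering and integration have the same error]\label{thm:opt}
For $p\ge1$ there are $c,C>0$ such that, for every finite $\cX\subset\Omega$ and every $\dt=T/K$,
\[
c\bigl(\dt+e_p(\cX)\bigr)\le\mathcal E_p(\cX,\dt)\le C\bigl(\dt+e_p(\cX)\bigr).
\]
The scheme \eqref{eq:F}--\eqref{eq:online} attains the upper bound with Fourier weight $\rmix^p$ and optimal $\omega$. The lower bound persists if $f=0$, $\sigma_0=1$ and $\phi$ is a trigonometric polynomial of degree one known to the method.
\end{theorem}

\begin{theorem}[Sharpness of the discrepancy exponent]\label{thm:sharp}
Let $r\ge2$ and $p\ge1$. For every sufficiently large prime $n$ there is a set $\cX$ of $n$ nodes with
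\[
D^*(n)\le C\frac{(\log n)^r}n\qquad\text{and}\qquad e_p(\cX)\ge c\,n^{-(p+1)/2}.
\]
Hence no method that sees $h$ only at the nodes satisfies the $H_{-1}$ bound of Theorem~\ref{thm:disc}, on all point sets, with an exponent larger than $(p+1)/2$.
\end{theorem}

The proofs are in Appendices~\ref{app:opt} and~\ref{app:sharp}.

By results of Frolov and Bykovskii, the infimum of $e_p(\cX)$ over $n$-point sets has order $n^{-p}(\log n)^{(r-1)/2}$; see \cite[Chapter 8]{DTU}. Therefore
\[
\inf_{|\cX|=n}\mathcal E_p(\cX,\dt)\asymp\dt+n^{-p}(\log n)^{(r-1)/2}\qquad(n\ge2).
\]
Rank-one lattices show why it matters that Theorem~\ref{thm:opt} involves integration. Good lattices have $e_p(\cX)=O(n^{-p})$ up to logarithms, whereas for $r\ge2$ the worst-case error of $L^2$ recovery from any rank-one lattice is at least $cn^{-p/2}$ \cite{BKUV}. On such nodes the filter is computed to essentially twice the order to which its coefficients can be reconstructed.

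\section{Dimension-Independent Error Bounds}\label{sec:dim}

The factor in \eqref{eq:epsD} is exponential in $r$. The constant in Theorem~\ref{thm:global} does not involve $r$ explicitly, and other Fourier weights exploit this. Let $\mathcal G$ be the list $f_1,\dots,f_r,h_1,\dots,h_m,\sigma_0,\phi$, where $|\phi|\le1$. For $b:\Z^r\to[1,\infty)$, put
\[
|\mathcal G|_b=\sum_{g\in\mathcal G}\sum_\xi b(\xi)|\hat g(\xi)| .
\]

\begin{theorem}[Dimension-independent constants]\label{thm:dim}
Let $\omega_i=1/n$.
\begin{enumerate}
\item[(a)] Suppose that $|\mathcal G|_b\le\Lambda$ for $b(\xi)=\prod_j(1+2\pi|\xi_j|)^2$. There is a Fourier weight, depending on $\mathcal G$, for which the algorithm with $\varepsilon=2D^*(n)$ satisfies, on every point set,
\[
\E|\hat\pi_K(\phi)-\pi_T(\phi)|\le C(\Lambda,R,T)\bigl(\dt+D^*(n)\bigr).
\]
\item[(b)] Let $s\ge1$, $\frac12\le s'<s$, and $\rho(\xi)=\prod_j(1+|\xi_j|/\gamma_j)^s$, where $0<\gamma_j\le1$ and $\sum_j\gamma_j\le\Lambda$. For every prime $n$ there are a rank-one lattice rule with $n$ nodes and a choice of $\varepsilon$ such that, whenever $|\mathcal G|_\rho\le\Lambda$,
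\[
\E|\hat\pi_K(\phi)-\pi_T(\phi)|\le C(\Lambda,R,T,s,s')\bigl(\dt+n^{-s'}\bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dim}. For all $n,r$ there are point sets with $D^*(n)\le c\sqrt{r/n}$, where $c$ is absolute \cite{HNWW}. So in (a), which imposes no ordering on the coordinates, $O(r\dt^{-2})$ nodes give error $O(\dt)$. Both parts bound the total size of all components. They do not give uniform constants when each coordinate has its own sensor of full strength, as in the large experiments of \cite{YN}.

\section{Nonlinear Filtering on the Whole Space}\label{sec:whole}

Now consider \eqref{eq:model} on $\R^r$, with Lebesgue densities and a nonexplosive signal. For $R\ge2$, choose a smooth cutoff $0\le\chi\le1$ supported in the interior of $\Omega$, equal to one on $[1-R,R-1]^r$, and with derivative bounds independent of $R$. Run the algorithm of Theorem~\ref{thm:disc} on the periodic extensions of $\chi f,\chi h,\chi\sigma_0$. Put
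\[
\mathcal D=R^rD^*(n),\qquad q_R=\mathbb P\Bigl(\max_{t\le T}|X_t|_\infty\ge R-1\Bigr).
\]

\begin{theorem}[Whole-space error]\label{thm:whole}
Let $p\ge1$ be an integer. For all $\alpha$ with $\max_j\alpha_j\le p$, suppose that $\partial^\alpha f$ and $\partial^\alpha h$ are locally bounded, that they are bounded by $\Lambda$ on $\Omega$, and that $\|\partial^\alpha\sigma_0\|_{L^2(\R^r)}\le\Lambda$. The following hold with $C=C(r,m,p,T,\Lambda)$.
\begin{enumerate}
\item[(a)] If $|\partial^\alpha\phi|\le1$ whenever $\max_j\alpha_j\le1$, then
\[
\E|\hat\pi_K(\chi\phi)-\pi_T(\phi)|\le CR^{r/2}(\dt+\mathcal D)+16\,q_R .
\]
\item[(b)] If $p\ge3$ and the bounds on $f,h$ hold on all of $\R^r$, then
\[
\tE\|u_K-\sigma(T)\|_{L^\infty(\Omega)}\le C\bigl(\dt+\mathcal D^{(p-1)/2}+q_R^{1/(r+1)}\bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:whole}. Part (a) covers polynomial sensors, in which case $\Lambda$, and hence $C$, grows with $R$. If the bounds hold globally and $\sigma_0$ has Gaussian tails, then $q_R=O(e^{-cR^2})$, and a box with $R$ of order $\sqrt{\log(1/\dt)}$ suffices.

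\section{Conclusions}

For periodic data of mixed smoothness one, a change of the offline matrix reduces the error bound for conditional expectations from $\dt+D^*(n)/\dt$ to $\dt+D^*(n)$. The same holds for the density in the supremum norm at mixed smoothness three, and smoother data give higher powers of the discrepancy. Stability follows from the construction. With optimal quadrature weights, the scheme is minimax optimal up to constants for unnormalized expectations on every node set.

Like the higher-order kernels of \cite{YN}, the matrix \eqref{eq:F} can have negative entries. The prediction step therefore cannot use the log-sum-exp formula directly, although the weights may be rescaled at each step. The constants grow with $T$ and with the strength of the sensor. The results are theoretical, and we report no numerical experiments.

\appendix
\section{Proof of Theorems}

\subsection*{Notation and Elementary Bounds}

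Multiplication by $g$ has norm $[g]_p$ on $H_p$, and by duality on $H_{-p}$. Interpolation between weighted $\ell^2$ spaces gives
\begin{equation}\label{eq:mult}
\|gu\|_\theta\le[g]_p\|u\|_\theta\qquad(|\theta|\le p).
\end{equation}
In particular, Assumption~\ref{as:reg} for some $p$ implies it for $p=1$. Also $[gg']_p\le[g]_p[g']_p$. For $a\le b$, the definition of $\cV$ gives
\begin{equation}\label{eq:BJ}
\|v\|_b\le N^{b-a}\|v\|_a\quad(v\in\cV),\qquad
\|u-\Pi u\|_a\le N^{a-b}\|u\|_b .
\end{equation}
Squared norms of vector fields are summed over components, and $(\cdot,\cdot)_\theta$ is the inner product of $H_\theta$. If $\partial_tz=\frac12\Delta z-\nabla\cdot J$, then
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\|z\|_\theta^2=-\|\nabla z\|_\theta^2+2(\nabla z,J)_\theta\le\|J\|_\theta^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:trunc}}\label{app:trunc}
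\begin{proof}
The form $\frac12(\nabla u,\nabla v)_p-(fu,\nabla v)_p$ is bounded on $\{u\in H_p:\nabla u\in H_p\}$, and is coercive after adding a multiple of $(u,v)_p$. Hence $P_t$ is a strongly continuous semigroup on $H_p$, and \eqref{eq:energy} gives $\|P_tu\|_p\le e^{B^2t/2}\|u\|_p$. Multiplication by each $h_l$ is bounded on $H_p$. So the solution $U$ of \eqref{eq:DMZ} with initial value $u$ is the unique $H_p$-valued solution of
\begin{equation}\label{eq:mild}
U_t=P_tu+\sum_l\int_0^tP_{t-s}(h_lU_s)\dd Y^l_s ;
\end{equation}
see \cite{DPZ}. The It\^o isometry and Gr\"onwall's inequality give $\tE\|U_t\|_p^2\le C\|u\|_p^2$ for $t\le T$.

Let $-1\le\theta\le p-2$. Assumption~\ref{as:reg} and \eqref{eq:mult} give
\[
\|\mathcal L^*w\|_\theta\le\tfrac12B^2\|w\|_{\theta+2}+B^2\|w\|_{\theta+1}\le C\|w\|_p .
\]
Consequently $\|P_tw-P_sw\|_\theta\le C|t-s|\,\|w\|_p$ for $s,t\le T$.

Put $v=P_{\dt}u$ and $\bar U_t=\exp\{h^\top Y_t-\frac12|h|^2t\}\,v$. Then $\bar U_t=v+\sum_l\int_0^th_l\bar U_s\dd Y^l_s$, so $Z_t=U_t-\bar U_t$ satisfies
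\[
Z_t=(P_tu-P_{\dt}u)+\sum_l\int_0^t\bigl[(P_{t-s}-\Id)(h_lU_s)+h_lZ_s\bigr]\dd Y^l_s .
\]
For $t\le\dt$, the It\^o isometry yields
\[
\tE\|Z_t\|_\theta^2\le\|P_tu-P_{\dt}u\|_\theta^2+C\dt^3\|u\|_p^2+2B^2\int_0^t\tE\|Z_s\|_\theta^2\dd s .
\]
Gr\"onwall's inequality first gives $\tE\|Z_t\|_\theta^2\le C\dt^2\|u\|_p^2$. At $t=\dt$ the term $P_tu-P_{\dt}u$ vanishes. Thus $Z_{\dt}=\mathcal Tu-\mathcal Su$ is centered, and the last display improves the bound to $C\dt^3\|u\|_p^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:proj}}\label{app:proj}
\begin{proof}
Define $G:\cV\to\cV$ by $\ip{Gz}v=Q(zv)$ for $z,v\in\cV$. By \eqref{eq:eps} and \eqref{eq:BJ},
\[
\|Gz-z\|_{-1}\le\varepsilon\|z\|_1\le\varepsilon N^2\|z\|_{-1}=\tfrac12\|z\|_{-1}.
\]
So $G$ is invertible and $\|z\|_{-1}\le2\|Gz\|_{-1}$. It follows that $\cI$ is well defined and fixes $\cV$.

Let $u'=u-\Pi u$ and $z=\cI u-\Pi u=\cI u'$. For $v\in\cV$ we have $\ip{u'}v=0$, so
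\[
|\ip{Gz}v|=|Q(u'v)-\ip{u'}v|\le\varepsilon\|u'\|_1\|v\|_1 .
\]
Hence $\|z\|_{-1}\le2\varepsilon\|u'\|_1\le N^{-1-p}\|u\|_p$. Since $\|z\|_\theta\le N^{\theta+1}\|z\|_{-1}$, this proves \eqref{eq:alias}.

For \eqref{eq:prod}, put $d=\|v-\Pi u\|_\theta+\eta\|u\|_p$. By \eqref{eq:BJ},
\[
\eta\|v\|_p\le\eta\|v-\Pi u\|_p+\eta\|u\|_p\le d,\qquad \|v-u\|_\theta\le d .
\]
Now write
\[
\cI(gv)-\Pi(gu)=(\cI-\Pi)(gv)+\Pi\bigl(g(v-u)\bigr).
\]
By \eqref{eq:alias} and \eqref{eq:mult}, each term has $H_\theta$ norm at most $[g]_p\,d$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:off} and \ref{thm:on}}\label{app:offon}
\begin{proof}[Proof of Theorem \ref{thm:off}]
Let $v_t=e^{tA_n}v$ and $z_t=v_t-\Pi P_tu$. Since $\Pi$ commutes with derivatives,
\[
\partial_tz=\tfrac12\Delta z-\nabla\cdot J,\qquad J_j=\cI(f_jv_t)-\Pi(f_jP_tu).
\]
By \eqref{eq:energy} and \eqref{eq:prod},
\[
\frac{\mathrm d}{\mathrm dt}\|z_t\|_\theta^2\le8B^2\bigl(\|z_t\|_\theta^2+\eta^2e^{B^2t}\|u\|_p^2\bigr).
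\]
Apply Gr\"onwall's inequality on $[0,\dt]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:on}]
The linear map $\Psi(g)=\cI(gv)-\Pi(gu)$ satisfies $\|\Psi(g)\|_\theta\le2d\,[g]_p$, with $d$ as in Appendix~\ref{app:proj}. Because $\cI$ fixes $\cV$, we have $\Psi(1)=v-\Pi u$. Thus $\zeta=\Psi(M_1-1)$.

The generating function of the Hermite polynomials gives
\[
M_1=\sum_{\alpha\in\mathbb N_0^m}\frac{\dt^{|\alpha|/2}}{\alpha!}\,h^\alpha\,\mathrm{He}_\alpha\bigl(\Delta y_1/\sqrt{\dt}\bigr).
\]
For each value of $\Delta y_1$ the series converges absolutely in $[\,\cdot\,]_p$. Under the reference measure the Hermite factors are orthogonal, with second moments $\alpha!$. Therefore $\tE\zeta=0$ and
\[
\tE\|\zeta\|_\theta^2=\sum_{\alpha\ne0}\frac{\dt^{|\alpha|}}{\alpha!}\|\Psi(h^\alpha)\|_\theta^2
\le4d^2\sum_{\alpha\ne0}\prod_l\frac{(\dt\,[h_l]_p^2)^{\alpha_l}}{\alpha_l!}
\le4d^2\bigl(e^{B^2\dt}-1\bigr).\qedhere
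\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:local} and \ref{thm:global}}\label{app:global}
\begin{proof}[Proof of Theorem \ref{thm:local}]
Apply Theorem~\ref{thm:on} to $e^{\dt A_n}v$ and $P_{\dt}u$. With $z=e^{\dt A_n}v-\Pi P_{\dt}u$, we get
\[
\mathcal S^nv-\Pi\mathcal Tu=z+\zeta+\Pi(\mathcal Su-\mathcal Tu).
\]
The first term is deterministic and the other two are centered. The second moment is therefore at most
\[
\|z\|_\theta^2+2\tE\|\zeta\|_\theta^2+2\tE\|\mathcal Su-\mathcal Tu\|_\theta^2 .
\]
Theorems~\ref{thm:off}, \ref{thm:on} and~\ref{thm:trunc} bound these three terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
\textbf{The density.}
By \eqref{eq:online}, $u_k=\cI(M_ke^{\dt A_n}u_{k-1})$. Put $E_k=\tE\|u_k-\Pi\sigma(\tau_k)\|_\theta^2$. Under the reference measure $Y$ has stationary independent increments, so we can apply Theorem~\ref{thm:local} conditionally on the observations up to $\tau_{k-1}$. With the moment bound of Theorem~\ref{thm:trunc}, this gives
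\[
E_k\le(1+C\dt)E_{k-1}+C\dt\,(\dt^2+\eta^2)\|\sigma_0\|_p^2 .
\]
By \eqref{eq:alias}, $E_0\le\eta^2\|\sigma_0\|_p^2$. Hence $E_k\le C(\dt^2+\eta^2)\|\sigma_0\|_p^2$ for all $k\le K$. Adding $\|\sigma-\Pi\sigma\|_\theta\le\eta\|\sigma\|_p$ proves \eqref{eq:global}.

\textbf{The weighted sum.}
Take $p=1$. The vector $w^{(K)}$ consists of the nodal values of $\tilde w=M_Ke^{\dt A_n}u_{K-1}$, and $u_K=\cI\tilde w$. We have $\|u_0\|_1\le2\|\sigma_0\|_1$ by \eqref{eq:alias}. The Hermite expansion gives $\tE\|M_1v\|_1^2\le e^{B^2\dt}\|v\|_1^2$. Together with \eqref{eq:stab} and Theorem~\ref{thm:off}, both for $\theta=1$, these imply $\tE\|\tilde w\|_1^2\le C\|\sigma_0\|_1^2$.

By \eqref{eq:alias} and \eqref{eq:BJ}, $\|\tilde w-\cI\tilde w\|_{-1}\le4\varepsilon\|\tilde w\|_1$. Hence
\[
|\hat\sigma_K(\phi)-\ip{u_K}\phi|
\le|Q(\tilde w\phi)-\ip{\tilde w}\phi|+|\ip{\tilde w-\cI\tilde w}\phi|
\le5\varepsilon\|\tilde w\|_1\|\phi\|_1 .
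\]
Combining this with \eqref{eq:global} for $\theta=-1$ proves \eqref{eq:plain}.

\textbf{Normalization.}
Let $b>0$ and $|a|\le b$. For real $\hat a,\hat b$, let $\hat\pi$ be the clipped ratio $\hat a/\hat b$. We claim that
\begin{equation}\label{eq:ratio}
b\,|\hat\pi-a/b|\le4\bigl(|\hat a-a|+|\hat b-b|\bigr).
\end{equation}
If $|\hat b-b|\ge b/2$, this holds because the left side is at most $2b$. Otherwise $\hat b>b/2$, and we use
\[
\frac{\hat a}{\hat b}-\frac ab=\frac{\hat a-a-(a/b)(\hat b-b)}{\hat b}
\]
and the fact that clipping cannot increase the error. Now take $a=\ip{\sigma(T)}\phi$ and $b=\ip{\sigma(T)}1$. Then \eqref{eq:normalized} follows from \eqref{eq:KS}, \eqref{eq:ratio} and \eqref{eq:plain}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:KH} and Theorem \ref{thm:disc}}\label{app:disc}

For $\mathfrak a\subset\{1,\dots,r\}$, write $\partial_{\mathfrak a}=\prod_{j\in\mathfrak a}\partial_j$. For smooth $w$ and equal weights, the Koksma--Hlawka inequality \cite[Chapter 2]{Ni} states that
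\begin{equation}\label{eq:KH}
|Q(w)-\ip w1|\le D^*(n)V_{\rm HK}(w),\qquad
V_{\rm HK}(w)=\sum_{\mathfrak a\ne\emptyset}\int_{[-R,R]^{\mathfrak a}}|\partial_{\mathfrak a}w|\dd x_{\mathfrak a},
\end{equation}
where the variables outside $\mathfrak a$ are set to $R$. It extends to complex $w$ by multiplying by a phase and taking real parts. In particular,
\begin{equation}\label{eq:char}
|Q(e_\xi)-\ip{e_\xi}1|\le D^*(n)\beta(\xi),\qquad\beta(\xi):=\prod_j(1+2\pi|\xi_j|).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:KH}]
Let $\nu_1(a)=(1+\pi^2a^2/R^2)^{-p}$ for $a\in\Z$. If $a+b=c$, then $|a|$ or $|b|$ is at least $|c|/2$. Thus $\nu_1*\nu_1\le2\cdot4^p\|\nu_1\|_{\ell^1}\nu_1$. Taking products, $\nu=\rmix^{-2p}$ satisfies $\nu*\nu\le A^2\nu$ for some $A$. By Cauchy--Schwarz,
\[
|\widehat{uv}(\xi)|^2\le(\nu*\nu)(\xi)\sum_{\xi'}\frac{|\hat u(\xi')|^2|\hat v(\xi-\xi')|^2}{\nu(\xi')\nu(\xi-\xi')}.
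\]
Dividing by $\nu(\xi)$ and summing gives the product inequality.

By density, it suffices to prove \eqref{eq:eps} for trigonometric polynomials. Apply
\[
|w(R)|\le\frac1{2R}\int_{-R}^R|w|+\int_{-R}^R|w'|
\]
in each frozen variable of \eqref{eq:KH}. This gives $V_{\rm HK}(w)\le\sum_{\mathfrak c}(4R)^{|\mathfrak c|}\ip{|\partial_{\mathfrak c}w|}1$. Since $\|u\|_1^2=\sum_{\mathfrak a}\|\partial_{\mathfrak a}u\|_0^2$, the Leibniz rule and Cauchy--Schwarz yield
\[
V_{\rm HK}(uv)\le\sum_{\mathfrak a\cap\mathfrak b=\emptyset}(4R)^{|\mathfrak a|+|\mathfrak b|}\|\partial_{\mathfrak a}u\|_0\|\partial_{\mathfrak b}v\|_0
\le(1+32R^2)^{r/2}\|u\|_1\|v\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
We have $[g]_p\le A\|g\|_p$ and $\rmix(\xi)\ge\pi|\xi|/R$, so Assumption~\ref{as:reg} holds. Apply \eqref{eq:normalized}, and then \eqref{eq:global} with $\theta=-1,0,1$. In the last case use $\|u\|_{L^\infty}\le\kappa\|u\|_1$.
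\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\begin{proof}
\textbf{Upper bound.}
For optimal $\omega$, Lemma~\ref{lem:KH} gives
\[
|Q(uv)-\ip uv|\le e_p(\cX)\|uv\|_p\le Ae_p(\cX)\|u\|_p\|v\|_p .
\]
This is \eqref{eq:eps} for the Fourier weight $\rmix^p$, with $\varepsilon=Ae_p(\cX)$. For that weight, Assumption~\ref{as:reg} holds with exponent one, uniformly over the class. The output $\hat\sigma_K(\phi)$ is a nodal method, so \eqref{eq:plain} gives the bound.

\textbf{A response formula.}
Let $f=0$, $\sigma_0=1$ and $\lambda=\pi^2/(2R^2)$. Let $\phi$ be the cosine or the sine of $\pi/R$ times the first coordinate. Then $\ip1\phi=0$ and $\frac12\Delta\phi=-\lambda\phi$. By \eqref{eq:mild}, $\tE\sigma(t)=1$ and
\[
\ip{\sigma(T)}\phi=\int_0^Te^{-\lambda(T-t)}\ip{h\sigma(t)}\phi\dd Y_t .
\]
Therefore, for deterministic $\psi\in L^2(0,T)$,
\begin{equation}\label{eq:resp}
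\tE\Bigl[\ip{\sigma(T)}\phi\int_0^T\psi\dd Y\Bigr]=\ip h\phi\int_0^Te^{-\lambda(T-t)}\psi(t)\dd t .
\end{equation}
Scaling $\phi$ into the admissible ball changes only the constants below.

\textbf{The term $e_p(\cX)$.}
The constant function $1$ represents the functional $u\mapsto\ip u1$ in $H_p$. So $e_p(\cX)$ is its distance from the span of the representers of evaluation at the nodes. The normalized residual $g$ of the orthogonal projection vanishes on $\cX$, and satisfies $\|g\|_p=1$ and $\ip g1=e_p(\cX)$.

Since $\cos^2+\sin^2=1$, one choice of $\phi$ has $\ip{g\phi}\phi\ge e_p(\cX)/2$. For a fixed small $c_0>0$, both $h=0$ and $h=c_0g\phi$ are admissible. They agree on $\cX$, so the method returns the same random variable for both. The exact value is zero for the first. For the second, \eqref{eq:resp} with $\psi=1$ shows that its root mean square is at least $ce_p(\cX)$. One of the two errors is at least half of this.

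\textbf{The term $\dt$.}
We argue in the manner of Clark and Cameron \cite{CC}. Take $h=c_0\phi$, and let $\psi(t)=t-\frac12(\tau_{k-1}+\tau_k)$ on $(\tau_{k-1},\tau_k]$. Then $\|\psi\|_{L^2}^2=T\dt^2/12$. Under the reference measure, $\int\psi\dd Y$ is centered and independent of $Y_{\tau_1},\dots,Y_{\tau_K}$. It is thus orthogonal to any square-integrable output. The derivative of $e^{-\lambda(T-t)}$ is at least $\lambda e^{-\lambda T}$, so the right side of \eqref{eq:resp} is at least $c\|\psi\|_{L^2}^2$. By Cauchy--Schwarz, the error is at least $c\|\psi\|_{L^2}\ge c'\dt$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Use coordinates $t=(t_1,\dots,t_r)\in[0,1)^r$ on the box. For prime $n$ there is $z\in\Z^r$ such that the points $\{iz/n\}$, $0\le i<n$, have star discrepancy $D\le C(\log n)^r/n$ \cite[Chapter 5]{Ni}. By the pigeonhole principle there are integers $(a,b)\ne(0,0)$ with
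\[
|a|,|b|\le\sqrt n,\qquad az_1\equiv bz_2\pmod n .
\]
Thus $at_1\equiv bt_2\pmod1$ at every lattice point, and \eqref{eq:char} gives
\[
1\le D(1+2\pi|a|)(1+2\pi|b|).
\]
For large $n$ this forces $a,b\ne0$, and then $|b|\ge c/(D\sqrt n)$.

Let $\delta=n^{-1/2}$. Obtain $\cX$ by replacing the second coordinate of each lattice point by
\[
t_2+\frac{\delta\sin(2\pi at_1)}{2\pi b}\pmod1 .
\]
Each point moves by at most $\ell=\delta/(2\pi|b|)\le CD$. The number of new points in an anchored box lies between the numbers of old points in the sets obtained by shrinking and enlarging its second side by $\ell$ at both ends, modulo one. Each such set is a union of at most two boxes, and its volume differs from the original one by at most $2\ell$. Hence $D^*(n)\le CD$.

The function
\[
g(t)=\cos(2\pi bt_2)-\cos\bigl(2\pi at_1+\delta\sin(2\pi at_1)\bigr)
\]
vanishes on $\cX$. Taylor expansion in $\delta$ gives $\ip g1=\delta/2+O(\delta^2)$. Each of its two terms depends on a single variable, and is a uniformly smooth periodic function dilated by a factor at most $\sqrt n$. Hence $\|g\|_p\le Cn^{p/2}$, and
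\[
e_p(\cX)\ge\frac{\ip g1}{\|g\|_p}\ge c\,n^{-(p+1)/2}.
\]
An $H_{-1}$ bound controls the error for the test functions of Appendix~\ref{app:opt}. The last assertion therefore follows from the lower bound of Theorem~\ref{thm:opt}, on letting $\dt\to0$ and then $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}\label{app:dim}
\begin{proof}
In both parts we verify Assumption~\ref{as:reg} with $p=1$ and \eqref{eq:eps}, and then apply \eqref{eq:normalized}. Note that $\|g\|_1\le[g]_1$, because $\|1\|_1=1$.

\textbf{(a)}
The function $\beta$ in \eqref{eq:char} satisfies $\beta(\xi+\xi')\le\beta(\xi)\beta(\xi')$. Choose an even, strictly positive sequence $\mu_0$ with $\sum\beta^2\mu_0\le1$, and put
\[
\mu=\mu_0+\sum_{g\in\mathcal G}|\hat g|,\qquad a=\frac1{2\Lambda+2},\qquad
\nu=\sum_{j\ge0}a^j\mu^{*j},\qquad\rho^2=\frac{\nu(0)}\nu .
\]
Then $\sum\beta^2\nu\le2$, $\nu(0)\ge1$ and $\mu*\nu\le\nu/a$. It follows that $\rho\ge\beta$ and $\sum\beta^2\rho^{-2}\le2$. So $\rho$ is a Fourier weight, and $\rho(\xi)\ge|\xi|$.

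For $g\in\mathcal G$, Cauchy--Schwarz gives
\[
|\widehat{gu}(\xi)|^2\le(\mu*\nu)(\xi)\sum_{\xi'}|\hat g(\xi')|\frac{|\hat u(\xi-\xi')|^2}{\nu(\xi-\xi')}.
\]
Dividing by $\nu(\xi)$ and summing, we get $[g]_1^2\le a^{-1}\sum|\hat g|$. Hence $\sum_{g\in\mathcal G}[g]_1^2\le\Lambda/a$. Finally, by \eqref{eq:char} and Cauchy--Schwarz,
\[
|Q(uv)-\ip uv|\le D^*(n)\Bigl(\sum\beta|\hat u|\Bigr)\Bigl(\sum\beta|\hat v|\Bigr)\le2D^*(n)\|u\|_1\|v\|_1 .
\]

\textbf{(b)}
Here $\rho(\xi+\xi')\le\rho(\xi)\rho(\xi')$ and $\rho(\xi)\ge|\xi|$. Young's inequality gives $[g]_1\le\sum\rho|\hat g|$. It remains to find a lattice with $\varepsilon\le Cn^{-s'}$, for which we adapt the standard averaging argument \cite{SW}.

For a generating vector $z$, let $\mathcal P_z$ be the set of pairs $(\xi,\xi')$ with $\xi+\xi'\ne0$ and $(\xi+\xi')\cdot z\equiv0\pmod n$. By Cauchy--Schwarz, \eqref{eq:eps} holds with
\[
\varepsilon_z^2=\sum_{\mathcal P_z}\rho(\xi)^{-2}\rho(\xi')^{-2}.
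\]
Put $\lambda=1/s'\le2$ and $t=s\lambda>1$. Then $\varepsilon_z^\lambda\le\sum_{\mathcal P_z}\rho(\xi)^{-\lambda}\rho(\xi')^{-\lambda}$. Let $\nu_j(a)=(1+|a|/\gamma_j)^{-t}$. Since $\|\nu_j\|_{\ell^1}\le1+C\gamma_j$, we have $S:=\sum_\xi\rho(\xi)^{-\lambda}\le C$.

Average over $z\in\{0,\dots,n-1\}^r$. A pair with $\xi+\xi'\notin n\Z^r$ belongs to $\mathcal P_z$ with probability $1/n$, so such pairs contribute at most $S^2/n$. Every other pair in $\mathcal P_z$ has $\xi_j+\xi_j'=qn$ for some $j$ and some integer $q\ne0$. Then $|\xi_j|$ or $|\xi'_j|$ is at least $|q|n/2$, so
\[
(\nu_j*\nu_j)(qn)\le2\|\nu_j\|_{\ell^1}\Bigl(\frac{2\gamma_j}{|q|n}\Bigr)^t .
\]
Summing over $q$, $j$ and the remaining coordinates, these pairs contribute at most $CS^2n^{-t}\sum_j\gamma_j\le C/n$. Thus some $z$ has $\varepsilon_z^\lambda\le C/n$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:whole}}\label{app:whole}
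\begin{proof}
\textbf{The periodic problem.}
Let $\bar\sigma$ solve \eqref{eq:DMZ} on $\Omega$ with the cut-off data. For integer $p$, the quantity $\|u\|_p^2$ is equivalent to $\sum_{\max_j\alpha_j\le p}\|\partial^\alpha u\|_0^2$, with constants independent of $R$. By the Leibniz rule, Assumption~\ref{as:reg} holds with $B\le C$. Moreover,
\[
\|\chi\sigma_0\|_p\le CR^{-r/2},\qquad\|\chi\phi\|_1\le C,\qquad
\kappa\le(1+R)^{r/2},\qquad\varepsilon\le6^r\mathcal D .
\]
For $\psi\in\{1,\chi\phi\}$, \eqref{eq:plain} therefore gives
\begin{equation}\label{eq:w1}
\tE\Bigl||\Omega|\,\hat\sigma_K(\psi)-\int_\Omega\bar\sigma(T)\psi\dd x\Bigr|\le CR^{r/2}(\dt+\mathcal D).
\end{equation}
For $p\ge3$, \eqref{eq:global} with $\theta=1$ gives
\begin{equation}\label{eq:w2}
\tE\|u_K-\bar\sigma(T)\|_{L^\infty(\Omega)}\le C\bigl(\dt+\mathcal D^{(p-1)/2}\bigr).
\end{equation}

\textbf{Truncation.}
Both $\sigma(T)$ and $\bar\sigma(T)$ are terminal distributions of signal paths weighted by their likelihood. Paths that stay in $(1-R,R-1)^r$ make the same contribution to both. The remainders are nonnegative. Given the signal path, the likelihood has mean one under the reference measure, so each remainder has expected mass at most $q_R$. Since $\chi=1$ on the inner box, each of
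\[
\tE\|\bar\sigma(T)1_\Omega-\sigma(T)\|_{L^1(\R^r)},\qquad
\tE\Bigl|\int_\Omega\bar\sigma(T)\chi\phi\dd x-\int_{\R^r}\sigma(T)\phi\dd x\Bigr|
\]
is at most $2q_R$. Together with \eqref{eq:w1}, \eqref{eq:ratio} and the Kallianpur--Striebel formula on $\R^r$, this proves (a).

\textbf{The supremum norm.}
Under the assumptions of (b), the first paragraph of Appendix~\ref{app:trunc} applies on $\R^r$, with Fourier integrals in place of series. It bounds $\sigma(T)$ in mean square in the Sobolev space of mixed smoothness $p$, which embeds in $W^{1,\infty}(\R^r)$. Also $\|\bar\sigma(T)\|_{W^{1,\infty}}\le C\kappa\|\bar\sigma(T)\|_2$. Hence $z=\bar\sigma(T)-\sigma(T)$ satisfies $\tE\|z\|_{W^{1,\infty}(\Omega)}\le C$.

Within distance $c\|z\|_{L^\infty}/\|z\|_{W^{1,\infty}}$ of a maximum point of $|z|$ in $\overline\Omega$, we have $|z|\ge\frac12\|z\|_{L^\infty}$. Integrating over this part of $\Omega$ with respect to Lebesgue measure gives
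\[
\|z\|_{L^\infty(\Omega)}\le C\|z\|_{L^1(\Omega)}^{1/(r+1)}\|z\|_{W^{1,\infty}(\Omega)}^{r/(r+1)}.
\]
By H\"older's inequality, $\tE\|z\|_{L^\infty(\Omega)}\le Cq_R^{1/(r+1)}$. Adding \eqref{eq:w2} proves (b).
\end{proof}

\end{document}
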